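# Matching Dyadic Distributions by Rearrangement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A full prefix-free code turns fair bits into channel symbols whose probability mass function (PMF) is dyadic: each probability is zero or a power of two. Böcherer and Mathar showed that their Geometric Huffman Coding (GHC) minimizes the Kullback-Leibler distance $\mathrm D(\boldsymbol p\Vert\boldsymbol x)$ over dyadic PMFs $\boldsymbol p$, for any finite non-negative vector $\boldsymbol x$. In this work, we derive their theorem from one application of the rearrangement inequality. The proof needs no structural lemma on optimal codes, no reduction to smaller instances, and no comparison of merging with dropping a symbol. It rests on one sorted list of weights. Summing that list also shows that GHC approximates every finite PMF within $\log_2(4/3)$ bits, and this constant is best possible. It follows that GHC on long blocks approaches capacity for finite discrete memoryless channels and finite memoryless noiseless channels.

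## I. Introduction

Signaling close to capacity often requires unequal input probabilities, whereas data arrives as independent fair bits. If the bits are parsed by a full prefix-free code, a symbol with a codeword of length $\ell$ is sent with probability $2^{-\ell}$, and a symbol without a codeword is never sent. Designing the code thus means approximating a target $\boldsymbol x$ by a dyadic PMF $\boldsymbol p$. The loss in rate is controlled by the Kullback-Leibler (KL) distance $\mathrm D(\boldsymbol p\Vert\boldsymbol x)$.

Böcherer and Mathar [1] solved this approximation problem by Geometric Huffman Coding (GHC); see also the thesis [2]. Their proof adapts the classical argument for Huffman coding [3]. One lemma orders the codeword lengths of an optimal code, and a second makes the two lightest symbols siblings. Two reductions to a smaller alphabet follow, one merging and one dropping. These are compared, and the argument is repeated on the smaller alphabet. The abstract Huffman algorithm of [4] is also analyzed by a sibling lemma and induction. For the asymptotic results, [1] introduces a second algorithm, which comes within one bit of any PMF.

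For ordinary Huffman coding, it is well known that all node weights can be listed in sorted order with siblings adjacent. This is Gallager's sibling property [5]. The sorted inner weights of competing trees are compared in [6], and sorted lists of original and merged weights underlie the package-merge method [7], [8].

In this work, we extend the sibling property to GHC by recording a drop as a merge whose result is its own second input. We then apply the rearrangement inequality to all nodes of a competing tree at once, inner nodes included. The inner nodes contribute equally to both sides, and cancelling them leaves the theorem. The elementary swap behind the rearrangement inequality is also used in [1], on leaves only; applied to all nodes, it makes the sibling lemma, the reductions and their comparison unnecessary. The same list replaces the second algorithm of [1] and lowers its bound from $1$ to $\log_2(4/3)\approx0.415$ bits. We are not aware of an earlier appearance of this argument or of this constant.

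Section II states the theorem and establishes the sorted list and the bound. Sections III and IV draw the consequences for channels, using the reductions of [1]. The complete proof of the theorem consists of Lemma 1 and the appendix.

## II. Geometric Huffman Coding

Logarithms are to base 2. For non-negative vectors of equal length, not necessarily normalized, let

$$
\mathrm D(\boldsymbol p\Vert\boldsymbol x)=\sum_i p_i\log\frac{p_i}{x_i}.
$$

A term is $0$ if $p_i=0$, and it is $\infty$ if $p_i>0=x_i$. A PMF is *dyadic* if its entries lie in $\{0,1,\frac12,\frac14,\dots\}$. By Kraft's theorem [9, Theorem 5.2.1], this means that its positive entries are the values $2^{-\text{depth}}$ at the leaves of a full binary tree.

GHC starts with a pool of $m$ leaves of weights $x_1,\dots,x_m$. While the pool holds more than one node, it takes the two smallest weights $a\le b$, with ties broken arbitrarily, and does the following.

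- **Drop:** if $b\ge4a$, it discards the node of weight $a$ together with its subtree.
- **Merge:** if $b<4a$, it replaces the two nodes by a common parent of weight $2\sqrt{ab}$.

After $m-1$ steps one node remains, the root, whose weight we call $v$. The dyadic PMF $\mathrm{GHC}(\boldsymbol x)$ gives probability $2^{-\ell}$ to a leaf at depth $\ell$ below the root and probability zero to discarded leaves.

**Proposition 1** (Böcherer and Mathar [1]). *Let $\boldsymbol x\ne\boldsymbol 0$ have $m$ non-negative entries. Every dyadic PMF $\boldsymbol p$ satisfies*

$$
\mathrm D(\boldsymbol p\Vert\boldsymbol x)\;\ge\;-\log v\;=\;\mathrm D(\mathrm{GHC}(\boldsymbol x)\Vert\boldsymbol x).
$$

*Proof:* See the appendix. ∎

For $\boldsymbol x=\boldsymbol 0$, all distances are infinite and GHC is trivially optimal. With the pool stored in a heap, GHC takes $\mathcal O(m\log m)$ comparisons and arithmetic operations, square roots included.

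We now record both kinds of step in the same form. If $a\le b$ are the two smallest weights in step $j$, put

$$
a_j=a,\qquad b_j=\min\{b,4a\},\qquad z_j=2\sqrt{a_jb_j},\qquad j=1,\dots,m-1. \tag{1}
$$

We write $(\boldsymbol x,\boldsymbol z)$ for the concatenation of $\boldsymbol x$ and $\boldsymbol z$. *Sorted* always means non-decreasing.

**Lemma 1.** *Sorting $(\boldsymbol x,\boldsymbol z)$ gives*

$$
(a_1,b_1,\;a_2,b_2,\;\dots,\;a_{m-1},b_{m-1},\;v). \tag{2}
$$

*Proof:* The net effect of step $j$ on the weights in the pool is to insert $z_j$ and delete $a_j$ and $b_j$. For a merge this is the definition, and for a drop it holds because $z_j=b_j=4a_j$. The pool starts as $\boldsymbol x$ and ends as $v$, so (2) is a permutation of $(\boldsymbol x,\boldsymbol z)$.

By (1), $a_j\le b_j\le4a_j$, and hence $z_j\ge b_j$. The old weights that survive step $j$ are also at least $b_j$. So the entry following $b_j$ in (2), which is a weight in the pool after step $j$, is at least $b_j$. ∎

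As an illustration, take the target $(0.328,\,0.32,\,0.22,\,0.11,\,0.022)$ from [1]. GHC drops $0.022$ and then merges three times. With the $z_j$ in bold, the list (2) is, to three decimals,

$$
(0.022,\ \mathbf{0.088},\quad 0.11,\ 0.22,\quad \mathbf{0.311},\ 0.32,\quad 0.328,\ \mathbf{0.631},\quad \mathbf{0.910}).
$$

The minimum distance is $-\log v\approx0.136$.

We next bound the minimum distance for an arbitrary PMF $\boldsymbol q$. Let $\boldsymbol q^{(k)}$ denote its $k$-fold product.

**Proposition 2.** *Every PMF $\boldsymbol q$ on a finite alphabet satisfies*

$$
\mathrm D(\mathrm{GHC}(\boldsymbol q)\Vert\boldsymbol q)\le\log\tfrac43,
$$

*and no smaller constant is valid for all alphabet sizes. In particular, $\mathrm D(\mathrm{GHC}(\boldsymbol q^{(k)})\Vert\boldsymbol q^{(k)})/k\to0$ as $k\to\infty$.*

*Proof:* Take $\boldsymbol x=\boldsymbol q$. The two lists in Lemma 1 have the same sum, so

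$$
1-v=\sum_j\bigl(\sqrt{b_j}-\sqrt{a_j}\bigr)^2\le\frac13\sum_j(b_j-a_j)\le\frac v3 .
$$

The first inequality holds because $b_j\le4a_j$ gives $3(\sqrt{b_j}-\sqrt{a_j})\le\sqrt{b_j}+\sqrt{a_j}$. The second holds because (2) is sorted. Thus $v\ge3/4$, and Proposition 1 gives the bound. Applying the bound to $\boldsymbol q^{(k)}$ gives the limit.

If $q_i$ is proportional to $4^{-i}$ for $i=1,\dots,m$, every step is a drop. Then $v=q_1=\frac34/(1-4^{-m})$, which tends to $3/4$ as $m\to\infty$. ∎

## III. Discrete Memoryless Channel

Consider a channel with finite alphabets, transition probabilities $h_{ji}$ from input $i$ to output $j$, and capacity $\mathsf C$. Let $\boldsymbol p^*$ achieve capacity and have output PMF $\boldsymbol r^*$. By [10, Theorem 4.5.1],

$$
\sum_j h_{ji}\log\frac{h_{ji}}{r_j^*}=\mathsf C\qquad\text{for all } i \text{ with } p_i^*>0. \tag{3}
$$

Let $\boldsymbol p$ be an input PMF with output PMF $\boldsymbol r$ and $\mathrm D(\boldsymbol p\Vert\boldsymbol p^*)<\infty$. Then (3) holds on the support of $\boldsymbol p$. As in [1], averaging (3) over $\boldsymbol p$ and using the log-sum inequality bounds the mutual information:

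$$
\mathcal I(\boldsymbol p)=\mathsf C-\mathrm D(\boldsymbol r\Vert\boldsymbol r^*)\ge\mathsf C-\mathrm D(\boldsymbol p\Vert\boldsymbol p^*).
$$

By Proposition 1, $\mathrm{GHC}(\boldsymbol p^*)$ maximizes this lower bound among dyadic PMFs.

For blocks of $k$ channel uses and the product input $\boldsymbol p^{*(k)}$, equation (3) holds with $k\mathsf C$ in place of $\mathsf C$, by additivity. For $\boldsymbol p=\mathrm{GHC}(\boldsymbol p^{*(k)})$, the same calculation and Proposition 2 give

$$
\frac{\mathcal I(\boldsymbol p)}{k}\ge\mathsf C-\frac{\log(4/3)}{k}.
$$

The rate per channel use therefore tends to capacity.

## IV. Memoryless Discrete Noiseless Channel

Let $m\ge2$ symbols have positive costs $w_1,\dots,w_m$. A PMF with entropy $\mathcal H(\boldsymbol p)$ and mean cost $W(\boldsymbol p)=\sum_ip_iw_i$ has rate $\bar{\mathcal H}(\boldsymbol p)=\mathcal H(\boldsymbol p)/W(\boldsymbol p)$. Define $\mathsf C>0$ by $\sum_i2^{-\mathsf Cw_i}=1$, put $p_i^*=2^{-\mathsf Cw_i}$, and let $\boldsymbol p^{*R}$ be the entrywise $R$-th power. Expanding the KL-distance gives, as in [1],

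$$
\bar{\mathcal H}(\boldsymbol p)=R\,\mathsf C-\frac{\mathrm D(\boldsymbol p\Vert\boldsymbol p^{*R})}{W(\boldsymbol p)}\qquad\text{for every real }R. \tag{4}
$$

The case $R=1$ shows that $\mathsf C$ is the capacity.

Let $\mathsf R\mathsf C$ be the largest rate among the finitely many dyadic PMFs. By (4), $\mathrm D(\boldsymbol p\Vert\boldsymbol p^{*\mathsf R})$ is non-negative on dyadic PMFs and vanishes exactly at those of largest rate. By Proposition 1, $\mathrm{GHC}(\boldsymbol p^{*\mathsf R})$ is one of them.

A block of $k$ symbols costs at least $kw_{\min}$, where $w_{\min}=\min_iw_i$. For $\boldsymbol p=\mathrm{GHC}(\boldsymbol p^{*(k)})$, equation (4) on blocks with $R=1$ and Proposition 2 give

$$
\bar{\mathcal H}(\boldsymbol p)\ge\mathsf C-\frac{\log(4/3)}{k\,w_{\min}},
$$

so the rate again tends to capacity.

## Appendix: Optimality of GHC

We may assume that all $x_i$ are positive, since GHC begins by dropping the zero entries and a PMF at finite distance vanishes on them. Because $z_j=2\sqrt{a_jb_j}$, every $t\ge0$ satisfies

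$$
t\log\frac{t}{z_j}=\frac t2\log\frac{t/2}{a_j}+\frac t2\log\frac{t/2}{b_j}. \tag{5}
$$

**GHC attains $-\log v$.** Charge $t\log(t/y)$ for mass $t$ on a node of weight $y$. Mass $1$ on the root of the GHC tree is charged $-\log v$. Pass this mass down to the leaves, halving it at each inner node. By (5) the total charge never changes, and at the end it is $\mathrm D(\mathrm{GHC}(\boldsymbol x)\Vert\boldsymbol x)$.

**No dyadic PMF does better.** Let $\boldsymbol p$ be dyadic, and give each node of its tree the mass $2^{-\text{depth}}$. List the masses of the inner nodes, together with one zero for each zero entry of $\boldsymbol p$, as $t_1\le\dots\le t_{m-1}$. Every node is either a leaf or an inner node. Every node is also either the root or one of the two children of an inner node. Hence sorting $(\boldsymbol p,\boldsymbol t)$ gives

$$
\Bigl(\frac{t_1}2,\frac{t_1}2,\;\frac{t_2}2,\frac{t_2}2,\;\dots,\;\frac{t_{m-1}}2,\frac{t_{m-1}}2,\;1\Bigr), \tag{6}
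$$

where each zero entry of $\boldsymbol p$ accounts for two zeros in either list.

Sorting both arguments of $\mathrm D(\boldsymbol s\Vert\boldsymbol y)$, for positive $\boldsymbol y$, cannot increase it. This is the rearrangement inequality [11, Theorem 368]: index the terms so that $\boldsymbol y$ is sorted, and note that swapping neighbors $s_i>s_{i+1}$ lowers the sum by $(s_i-s_{i+1})\log(y_{i+1}/y_i)\ge0$.

Apply this to $\boldsymbol s=(\boldsymbol p,\boldsymbol t)$ and $\boldsymbol y=(\boldsymbol x,\boldsymbol z)$, whose sorted versions are (6) and (2). With (5), we obtain

$$
\begin{aligned}
\mathrm D(\boldsymbol p\Vert\boldsymbol x)+\mathrm D(\boldsymbol t\Vert\boldsymbol z)
&\ge\sum_{j=1}^{m-1}\Bigl(\frac{t_j}2\log\frac{t_j/2}{a_j}+\frac{t_j}2\log\frac{t_j/2}{b_j}\Bigr)+\log\frac1v\\
&=\mathrm D(\boldsymbol t\Vert\boldsymbol z)-\log v .
\end{aligned}
$$

Cancelling the finite term $\mathrm D(\boldsymbol t\Vert\boldsymbol z)$ proves Proposition 1. ∎
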